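# Exact Identification of Linear Codes from Noisy Patterns with an Asymptotically Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—An unknown binary linear code of length $N$ and dimension at most $k$ is observed through uniform random codewords sent over a binary symmetric channel with known error probability $\varepsilon$. Suppose that the code has decoding error at most $(\delta/N)^3$ at a fixed higher noise level $\theta<1/2$. We prove that, for large $N$, it can be identified exactly, with probability at least $1-\delta$, from

$$\frac{k}{1-h(\varepsilon)/h(\theta)}+O\Big(\sqrt{k\ln(N/\delta)}+\ln^2(N/\delta)\Big)$$

noisy patterns, where $h$ is the binary entropy. For fixed $\delta$, the leading constant is optimal on this family when $k/\ln^2N\to\infty$ and $\limsup k/N<1-h(\theta)$. For a random linear code of fixed positive rate below capacity we obtain an all-or-nothing threshold, which shows that the lower bound of Cluzeau and Tillich is attained. The results concern the sample size and not the running time.

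**Keywords**—Linear code, Noisy data, Code reconstruction, Sample size, Equivocation, Vector quantization.

## 1. INTRODUCTION

Error correction relies on an agreement between the two ends of a channel: both know the code. A listener outside this agreement sees only corrupted codewords, and must reconstruct the code before decoding anything. We study how much data this takes for a binary linear code of length $N$ and dimension $k$, on a binary symmetric channel with error probability $\varepsilon$.

Without noise, about $k$ random codewords span the code. Two questions follow.

QUESTION 1. How many noisy patterns are needed to replace one clean codeword?

QUESTION 2. With fewer patterns than exact identification requires, can the code still be approximated?

Rampone [1, Theorem 1] treats the problem as vector quantizer design, for codes of minimum distance greater than $2N\varepsilon$. His sample size is of order $L_s\ln L_s$, where $L_s=2^{N(1-h(\varepsilon))+o(N)}$ is a sphere-packing estimate of the number of codewords. His theorem gives an approximate codebook, and it assumes that the patterns have been correctly clustered.

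Later work studies the problem under the names of code recognition and reverse engineering. Valembois [2] searches for parity checks of low weight. Singh, Krishnan and Yardi [3] give guarantees for a list of candidate codes when the errors weigh less than half the least distance between distinct words of different candidates. That distance is 1 for the family of all linear codes of a given dimension.

The closest result is due to Cluzeau and Tillich [4] (see also [5, Section 2.1]). They show that the sample size is logarithmic for LDPC codes, and they prove a general entropy lower bound. For a uniformly random linear code of rate $R<1-h(\varepsilon)$, their bound says that vanishing error requires at least $(1-o(1))P^*$ patterns, where

$$P^*=k\,\frac{1-R}{1-R-h(\varepsilon)}.\tag{1}$$

We know of no earlier upper bound that matches (1).

Our answer to Question 1 holds for every long linear code that remains reliably decodable at a fixed noise level $\theta>\varepsilon$. Up to lower-order terms, a noisy pattern is worth at least $1-h(\varepsilon)/h(\theta)$ clean codewords (Theorem 1). This constant is optimal when $\ln^2N=o(k)$ and $\limsup k/N<1-h(\theta)$ (Corollary 2). For the codes of [1], with fixed noise and confidence and large $N$, the exponential sample size becomes $O(k+\ln^2N)$. The identification is exact, and no clustering is assumed (Corollary 1).

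For random codes of fixed positive rate below capacity, (1) is the sharp threshold and Question 2 has a negative answer. Below the threshold, no codebook of $2^k$ words represents the code asymptotically better than one chosen without data (Theorem 2).

The proof uses two published results: Mrs. Gerber's lemma [6], and the entropic polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [7]. The latter was applied to the decoding of Reed–Muller codes in [8]. Here it is applied to the observer's uncertainty about the code itself. Other entropy inequalities specific to linear codes appear in [9–11]. The device of revealing a few clean samples to reduce correlations is a form of pinning [12].

Section 2 fixes the model and states the two tools. Section 3 proves the sample size bound. Section 4 treats random codes and proves optimality. The Appendix contains a decoding estimate.

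## 2. DECODING AND IDENTIFICATION

A linear code is a subspace of $V_N=\mathbb F_2^N$. Entropies are in bits, $D(\cdot\|\cdot)$ is relative entropy, $|z|$ is Hamming weight, and $h^{-1}$ takes values in $[0,1/2]$. Let $B_p$ be the law of $N$ independent Bernoulli($p$) bits. The channel BSC($p$) adds a vector with law $B_p$ to its input.

A *clean pattern* of $C$ is a uniform codeword $x\in C$. A *noisy pattern* is $y=x+z$, with $z\sim B_\varepsilon$ independent of everything else. Different patterns are independent given $C$. An *identification procedure* is a possibly randomized rule that receives noisy patterns only and outputs a code. Clean patterns occur only in the analysis.

Fix $0<\varepsilon<\theta<1/2$ and put

$$\lambda=\frac{h(\varepsilon)}{h(\theta)},\qquad \kappa=1-\lambda.\tag{2}$$

For $1\le k\le N$ and $0<\delta<1/2$, let $\mathcal C=\mathcal C(N,k,\theta,\delta)$ be the family of linear codes of length $N$ and dimension at most $k$ whose block error probability on BSC($\theta$), under maximum likelihood decoding (MLD), is at most

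$$\beta=(\delta/N)^3.$$

The *equivocation* $\phi_p(W)$ of a linear code $W$ is the entropy of a uniform codeword given the output of BSC($p$). Equivalently,

$$\phi_p(W)=H(z\mid z\bmod W),\qquad z\sim B_p.$$

If $C\subseteq W$, each coset of $W$ is a union of $2^{\dim W-\dim C}$ cosets of $C$. Hence

$$\phi_p(C)\le\phi_p(W)\le\phi_p(C)+\dim W-\dim C.\tag{3}$$

By Fano's inequality, every $C\in\mathcal C$ satisfies

$$\phi_\theta(C)\le\gamma:=h(\beta)+N\beta<1.\tag{4}$$

*Mrs. Gerber's lemma* [6]. Write $p*\sigma=p(1-\sigma)+\sigma(1-p)$. For $0<\sigma<1/2$, the function $g(u)=h(h^{-1}(u)*\sigma)$ is convex on $[0,1]$, and every law $\nu$ on $V_N$ satisfies

$$H(\nu*B_\sigma)\ge N\,g\big(H(\nu)/N\big).\tag{5}$$

Between laws, $*$ denotes convolution.

*The entropic polynomial Freiman–Ruzsa theorem* [7, Theorem 1.8]. If $X,X'$ are independent and identically distributed in $V_N$, there is a subspace $W$ such that

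$$\dim W+2H(X\bmod W)\le H(X)+11\big(H(X+X')-H(X)\big).\tag{6}$$

In the notation of [7], this is $2d[X;U_W]\le 11\,d[X;X]$, rewritten using $H(X+U_W)=\dim W+H(X\bmod W)$.

## 3. PARAMETER ESTIMATION

### 3.1. Equivocation

We first compare the two noise levels for an arbitrary linear code, decodable or not.

**LEMMA 1.** *For every linear code $W$, the equivocation $\phi_p(W)$ is a convex function of $h(p)$, for $0\le p\le1/2$. In particular,*

$$\phi_\varepsilon(W)\le\lambda\,\phi_\theta(W).\tag{7}$$

PROOF. Take $0<p<q<1/2$ and define $\sigma$ by $p*\sigma=q$, so that $1-2\sigma=(1-2q)/(1-2p)$. The function $g$ in (5) satisfies $g(h(p))=h(q)$, and its slope at $h(p)$ is

$$\eta=\frac{(1-2q)h'(q)}{(1-2p)h'(p)}.$$

If a law $\nu$ on $V_N$ has mean weight $aN$, then

$$\begin{aligned}
D(\nu\|B_p)&=Nh(p)-H(\nu)+Nh'(p)(a-p),\\
D(\nu*B_\sigma\|B_q)&=Nh(q)-H(\nu*B_\sigma)+Nh'(q)(1-2\sigma)(a-p).
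\end{aligned}$$

The last term of the second line is $\eta$ times the last term of the first. By (5) and the tangent bound for $g$, we also have $H(\nu*B_\sigma)-Nh(q)\ge\eta\,(H(\nu)-Nh(p))$. Therefore

$$D(\nu*B_\sigma\|B_q)\le\eta\,D(\nu\|B_p).\tag{8}$$

This is a classical strong data processing inequality; see [13].

Let $\mu_p$ be the image of $B_p$ in $V_N/W$, and let $\mu_p^j$ be its translate by the $j$th unit vector $e_j$. Apply (8) to

$$\nu(z)=B_p(z)\,\frac{\mu_p^j(z\bmod W)}{\mu_p(z\bmod W)}.$$

We have $D(\nu\|B_p)=D(\mu_p^j\|\mu_p)$, and the image of $\nu*B_\sigma$ in the quotient is $\mu_p^j*\mu_\sigma=\mu_q^j$. Passing to the quotient cannot increase relative entropy, so

$$D(\mu_q^j\|\mu_q)\le\eta\,D(\mu_p^j\|\mu_p).\tag{9}$$

Differentiating the product $B_p$ gives $(1-2p)\partial_pB_p=\sum_j(B_p(\cdot+e_j)-B_p)$, and the same identity holds in the quotient. Put $S(p)=H(\mu_p)$. Since translation preserves entropy,

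$$(1-2p)S'(p)=\sum_{j=1}^N D(\mu_p^j\|\mu_p).$$

Summing (9) over $j$ now gives $S'(q)/h'(q)\le S'(p)/h'(p)$. Thus $S$ is concave as a function of $h(p)$, and $\phi_p(W)=Nh(p)-S(p)$ is convex. It vanishes at $p=0$, which gives (7). ∎

### 3.2. Information in a Pattern

In this subsection, $C$ is random with an arbitrary law on $\mathcal C$. Let $x_0,x_1$ be clean patterns, and put

$$j_0=I(C;x_0),\qquad j_1=I(C;x_1\mid x_0).$$

The next lemma says that, once a clean pattern is known, a noisy pattern carries at least a fraction $\kappa$ of the information in a clean one, up to an error that we can control.

**LEMMA 2.** *For $y=x_1+z$ with independent $z\sim B_\varepsilon$,*

$$I(C;y\mid x_0)\ge\kappa j_1-33(j_0-j_1)-\gamma.\tag{10}$$

PROOF. Put $H_0=H(x_0)$ and $H_1=H(x_1\mid x_0)$. Then $H_i=j_i+\mathbb E\dim C$ for $i=0,1$, and $J:=j_0-j_1=H_0-H_1\ge0$.

We begin with the entropic Balog–Szemerédi–Gowers argument (compare [7, Appendix A]). Let $x_1'$ be a conditionally independent copy of $x_1$ given $x_0$. Consider the pairs

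$$(x_1,x_1')\qquad\text{and}\qquad(x_0+x_1,\;x_0+x_1').$$

By linearity of $C$, each of the four entries has the law of $x_0$. Each pair determines $x_1+x_1'$. Together they determine $(x_0,x_1,x_1')$, whose entropy is $H_0+2H_1$. Submodularity of entropy gives $H(x_1+x_1')\le4H_0-(H_0+2H_1)$, and therefore

$$H(x_1+x_1'\mid x_0)-H_1\le3J.$$

Apply (6) to the conditional law of $x_1$ for each value of $x_0$, and average. We obtain a subspace $W$, depending only on $x_0$, such that

$$\mathbb E\dim W+2r\le H_1+33J,\qquad r:=H(x_1\bmod W\mid x_0).\tag{11}$$

Since $H_1\le\mathbb E\dim W+r$, it follows that $r\le33J$. Moreover,

$$\mathbb E[\dim(W+C)-\dim W]=H(x_1\bmod W\mid x_0,C)\le r.$$

Together with (11), this gives

$$\mathbb E[\dim(W+C)-\dim C]\le j_1+33J-r.\tag{12}$$

By (3), (7) and (4),

$$\phi_\varepsilon(W)\le\phi_\varepsilon(W+C)\le\lambda\phi_\theta(W+C)\le\lambda\big(\gamma+\dim(W+C)-\dim C\big).$$

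Given $x_0$ and $y$, knowing $x_1$ is equivalent to knowing $z$, and knowing $x_1\bmod W$ is equivalent to knowing $z\bmod W$. As $z$ is independent of $x_0$, we obtain from (12)

$$\begin{aligned}
H(x_1\mid y,x_0)&\le r+\mathbb E\,\phi_\varepsilon(W)\\
&\le r+\lambda(\gamma+j_1+33J-r)\le\lambda j_1+33J+\gamma.
\end{aligned}$$

Finally, $I(C;y\mid x_0)=j_1-I(C;x_1\mid y,x_0)\ge j_1-H(x_1\mid y,x_0)$. ∎

When no clean pattern is known, a weaker estimate will suffice. Set

$$\zeta=\frac{\theta-\varepsilon}{1/2-\varepsilon},\qquad c_0=2\zeta(1-h(\varepsilon)),\qquad b=\log_2\frac{2N}{\gamma},\qquad\rho=\frac{c_0}{b+c_0}.\tag{13}$$

**LEMMA 3.** *A noisy pattern $y$ satisfies $I(C;y)\ge\rho j_0-\gamma$.*

PROOF. Write $y=x+z$, and let subscripts denote coordinates in this proof. Let $y_{\sim i}$ be $y$ with coordinate $i$ removed. Let $q_i$ be the smaller of the two conditional probabilities of $x_i$ given $y_{\sim i}$, and put $Q=\sum_i\mathbb Eq_i$. For all $q\in[0,1]$,

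$$h(q)\le bq+\log_2(1+2^{-b})\le bq+\gamma/N.$$

Hence

$$H(x\mid y)\le\sum_iH(x_i\mid y_{\sim i})\le bQ+\gamma.\tag{14}$$

Next we use an erasure estimate that also appears in the proof of [11, Corollary 1]. Erase each coordinate of $y$ independently with probability $\zeta$, and call the result $\tilde y$. For a fixed erased set $T$,

$$I(x;y_T\mid y_{T^c})\ge\sum_{i\in T}\big(H(y_i\mid y_{\sim i})-h(\varepsilon)\big)\ge2(1-h(\varepsilon))\sum_{i\in T}\mathbb Eq_i.$$

The last step uses the concavity of $q\mapsto h(q*\varepsilon)$ on $[0,1/2]$. Averaging over $T$ gives $H(x\mid\tilde y)\ge H(x\mid y)+c_0Q$.

Filling the erasures with fair bits produces an output of BSC($\theta$), so $H(x\mid\tilde y,C)\le\gamma$ by (4). Also $I(C;x\mid\tilde y)\le j_0$. Consequently,

$$H(x\mid y)+c_0Q\le j_0+\gamma.\tag{15}$$

Adding $c_0$ times (14) to $b$ times (15) yields $H(x\mid y)\le(1-\rho)j_0+\gamma$. The claim follows from $I(C;y)\ge j_0-H(x\mid y)$. ∎

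### 3.3. Sample Size

We now trade clean patterns for noisy ones. For an arbitrary law of $C$ on $\mathcal C$, define

$$F_m(n)=H(C\mid m\text{ clean patterns and }n\text{ noisy patterns}).$$

Adding a pattern $w$ to the data lowers this entropy by $H(w\mid\text{data})-H(w\mid C)$, and this amount cannot increase as the data grow. Thus $F_m(n)$ is nonincreasing and convex in each of $m$ and $n$.

The error $j_0-j_1$ in (10) is a second difference of $F$ in $m$. It acts as a diffusion term, and so it affects only the lower-order part of the sample size.

**LEMMA 4.** *For all integers $m,P\ge0$ and all $0<s\le\rho\kappa/296$,*

$$F_m(P)\le6N^2\exp\big(-s(\kappa P+m-k)+37s^2P\big)+\gamma P.\tag{16}$$

PROOF. Define an operator $\mathcal A$ on sequences $(v_m)_{m\ge0}$ by

$$\begin{aligned}
(\mathcal Av)_0&=\rho(v_1-v_0),\\
(\mathcal Av)_m&=(33+\kappa)(v_{m+1}-v_m)+33(v_{m-1}-v_m),\qquad m\ge1.
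\end{aligned}$$

Every posterior law of $C$ is again supported on $\mathcal C$. For $m\ge1$, apply Lemma 2 to the posterior given $m-1$ clean and $n$ noisy patterns. For $m=0$, apply Lemma 3 to the posterior given $n$ noisy patterns. Averaging over the data gives

$$F_m(n+1)-F_m(n)\le(\mathcal AF(n))_m+\gamma.$$

Let $f_m(t)=\mathbb EF_m(\Pi_t)$, where $\Pi_t$ is Poisson with mean $t$. Then

$$f_m'(t)\le(\mathcal Af(t))_m+\gamma.\tag{17}$$

*Initial values.* Every code in $\mathcal C$ is the row space of a $k\times N$ matrix, so $\log_2|\mathcal C|\le N^2$. By a union bound over hyperplanes, $m>k$ clean patterns fail to span $C$ with probability at most $2^{k-m}$. Fano's inequality and $h(p)\le2\sqrt p$ give, for all $m\ge0$,

$$f_m(0)\le3N^2\min\{1,2^{(k-m)/2}\}\le3N^2e^{s(k-m)}.\tag{18}$$

*A supersolution.* Put $\omega(a)=\kappa a-37a^2$. For $0<a\le1$ and $m\ge1$, the operator $\mathcal A$ multiplies the $m$th term of the sequence $e^{-am}$ by

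$$-\kappa(1-e^{-a})+33(e^a+e^{-a}-2)\le-\omega(a).$$

The function $\omega$ is largest at $s_0=\kappa/74$, and $s\le s_0$. Therefore $v_m=e^{-sm}+e^{-s_0m}$ satisfies $(\mathcal Av)_m\le-\omega(s)v_m$ for $m\ge1$. The same holds for $m=0$, because

$$(\mathcal Av)_0\le-\rho(1-e^{-s_0})\le-\rho\kappa/148\le-2s\le-\omega(s)v_0.$$

It follows that

$$u_m(t)=3N^2e^{sk-\omega(s)t}v_m+\gamma t$$

satisfies $u'\ge\mathcal Au+\gamma$. By (18), it also satisfies $u(0)\ge f(0)$.

*Comparison.* The matrix $\mathcal A+67\,\mathrm{Id}$ has nonnegative entries and row sums 67. By (17), the locally bounded function

$$G(t)=e^{67t}\sup_m\max\{f_m(t)-u_m(t),0\}$$

satisfies $G(t)\le67\int_0^tG$. Gronwall's inequality gives $G=0$, that is, $f\le u$.

Finally, convexity in $n$ and Jensen's inequality give $F_m(P)\le f_m(P)$. Since $v_m\le2e^{-sm}$, this proves (16). ∎

**THEOREM 1.** *Fix $0<\varepsilon<\theta<1/2$. There are constants $K,N_0$, depending only on $\varepsilon$ and $\theta$, with the following property. Let $N\ge N_0$, $1\le k\le N$, $0<\delta<1/2$ and $\ell=\ln(N/\delta)$. Then there is an identification procedure that uses*

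$$P=\left\lceil\frac{k}{1-h(\varepsilon)/h(\theta)}+K\big(\sqrt{k\ell}+\ell^2\big)\right\rceil\tag{19}$$

*noisy patterns and, for every $C\in\mathcal C(N,k,\theta,\delta)$, outputs $C$ with probability at least $1-\delta$.*

PROOF. Fix any prior on $\mathcal C$, and apply (16) with $m=0$ and

$$s=\min\{\sqrt{\ell/k},\ \rho\kappa/296\}.$$

Write $P=k/\kappa+U$. Since $37s\le\kappa/2$, the exponent in (16) is at most $-s\kappa U/2+37\ell/\kappa$.

From $\gamma\ge N\beta$ we get $b=O(\ell)$, and hence $\rho=\Omega(1/\ell)$. Thus $sU\ge cK\ell$, with $c>0$ depending only on $\varepsilon$ and $\theta$. Choose $K$ so that the exponent is at most $-6\ell$. The first term of (16) is then at most $6N^2(\delta/N)^6\le\delta/2$.

For the second term, $\delta\ell\le N$ and $\delta\ell^2\le N$ give

$$\gamma P=O\big((\delta/N)^3(N+\ell)(N+\ell^2)\big)=O(\delta/N).$$

This is at most $\delta/2$ for $N\ge N_0$. Hence $F_0(P)\le\delta$.

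Every law $\pi$ satisfies $1-\max\pi\le H(\pi)$. So the maximum a posteriori rule errs with probability at most $\delta$ under the chosen prior.

The prior was arbitrary, and there are finitely many codes and finitely many deterministic rules. By the minimax theorem, a single randomized rule has error at most $\delta$ on every code of $\mathcal C$. ∎

**COROLLARY 1.** *Fix $0<\varepsilon<\theta<1/2$, $\Delta>2\theta(1-\theta)$ and $0<\delta<1/2$. For large $N$, the sample size (19) suffices to identify, with probability at least $1-\delta$, every linear code of dimension at most $k$ and minimum distance at least $\Delta N$. In particular, $O(k+\ln^2N)$ patterns suffice for the codes of minimum distance greater than $2N\varepsilon$.*

PROOF. These codes have MLD error $e^{-\Omega(N)}$ on BSC($\theta$), by Lemma 5 in the Appendix, so they belong to $\mathcal C$. For the last statement, take $\Delta=2\varepsilon$ and any $\theta\in(\varepsilon,1/2)$ with $\theta(1-\theta)<\varepsilon$. ∎

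EXAMPLE 1. Take $\varepsilon=0.17$, as in the examples of [1], and codes of distance greater than $0.34N$. We may choose $\theta=0.217$, so the leading term of (19) is about $7.8k$. The sample size of [1] exceeds $2^{0.34N}$ for large $N$.

### 3.4. Identification Algorithm

The rule of Theorem 1 can be found by a finite, though very large, computation. It needs only an upper bound on the dimension.

IDENTIFICATION ALGORITHM.

Step 1: *Input:* $N,k,\varepsilon,\theta,\delta$, and a sample $Y$ of the size (19).

Step 2: *Candidates:* List the family $\mathcal C(N,k,\theta,\delta)$.

Step 3: *Rule:* By linear programming, choose a law $\psi(\cdot\mid Y')$ on $\mathcal C$ for each possible sample $Y'$, so as to maximize $\min_{C\in\mathcal C}\sum_{Y'}\Pr(Y'\mid C)\,\psi(C\mid Y')$.

Step 4: *Output:* A code drawn from $\psi(\cdot\mid Y)$.

## 4. RANDOM CODES

### 4.1. The Threshold

For random codes, the rule above can be replaced by a natural quantizer. The *optimal linear codebook* for patterns $y_1,\dots,y_P$ is a $k$-dimensional subspace $C^*$ that minimizes $\sum_i\min_{w\in C^*}|y_i+w|$, with ties broken by a fixed rule.

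To measure approximate identification by an arbitrary nonempty codebook $C^*$, we use

$$\bar d(C,C^*)=\frac1{N|C|}\sum_{x\in C}\ \min_{w\in C^*}|x+w|.$$

This is the measure of [1] with the two codebooks exchanged. The exchange is needed for a lower bound, because in the other order the codebook $\{0\}$ has zero distortion.

**THEOREM 2.** *Fix $0<\varepsilon<1/2$, $0<R<1-h(\varepsilon)$ and $0<\xi<1$. Let $N\to\infty$ with $k/N\to R$, let $C$ be a uniformly random $k$-dimensional subspace of $V_N$, and define $P^*$ by (1).*

*(a) With $P=\lceil(1+\xi)P^*\rceil$ noisy patterns, the optimal linear codebook equals $C$ with probability $1-o(1)$.*

*(b) With $P\le(1-\xi)P^*$ noisy patterns, every procedure outputs $C$ with probability $o(1)$.*

*(c) With $P\le(1-\xi)P^*$ noisy patterns, every procedure that outputs a codebook $C^*$ of at most $2^k$ words, linear or not, has*

$$\mathbb E\,\bar d(C,C^*)\ge h^{-1}(1-R)-o(1).$$

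The value in (c) is attained without any data, by $2^k$ independent uniform words.

PROOF. Put $\theta_R=h^{-1}(1-R)>\varepsilon$. We use the coding theorem for random linear codes [14]: for each fixed $\theta<\theta_R$, with probability $1-o(1)$ the code $C$ has MLD error $e^{-\Omega(N)}$ on BSC($\theta$). In particular, $C\in\mathcal C(N,k,\theta,1/N)$ with probability $1-o(1)$. As $\theta\uparrow\theta_R$, the constant $1/\kappa$ decreases to $P^*/k$, which is greater than 1.

A procedure may discard patterns. So in (b) and (c) we may decrease $\xi$ and assume that $P=\lfloor(1-\xi)P^*\rfloor$ and $P-k=\Omega(N)$.

Write the sample as a $P\times N$ matrix $Y=X+Z$, where the rows of $X$ are the transmitted codewords. We need two facts.

First, $X$ has rank $k$ with probability $1-o(1)$, and given this event it is uniform among the matrices of rank $k$. The number of matrices of rank $r$ is

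$$\prod_{i=0}^{r-1}\frac{(2^P-2^i)(2^N-2^i)}{2^r-2^i}=\Theta\big(2^{r(P+N-r)}\big),\tag{20}$$

with absolute constants. Hence the law of $X$ is within $o(1)$, in total variation, of the uniform law on matrices of rank at most $k$.

Second, MLD with the true code recovers all $P=O(N)$ rows of $X$ with probability $1-o(1)$. Thus a procedure that finds $C$ yields one that finds $X$, with a loss of $o(1)$ in success probability.

(a) Choose $\theta\in(\varepsilon,\theta_R)$ with $k/\kappa\le(1+\xi/2)P^*$. By Theorem 1 with $\delta=1/N$, some rule recovers $C$, and hence $X$, with probability $1-o(1)$.

Under the uniform prior on matrices of rank at most $k$, choosing such a matrix nearest to $Y$ is an optimal rule. By the first fact, this rule also succeeds with probability $1-o(1)$ under the true law.

Quantizing the rows of $Y$ with the optimal linear codebook $C^*$ produces such a nearest matrix. When that matrix equals $X$ and has rank $k$, we have $C^*=C$.

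(b) With probability $1-o(1)$, the matrix $Z$ takes a value of probability at most $2^{-PNh(\varepsilon)+o(N^2)}$. Restrict to this event and to $\operatorname{rank}X=k$, and sum over the $2^{PN}$ values of $Y$. By (20), any estimator of $X$ succeeds with probability at most

$$o(1)+2^{PN(1-h(\varepsilon))-k(P+N-k)+o(N^2)}.$$

By (1),

$$P\big(N(1-h(\varepsilon))-k\big)=(1-\xi)k(N-k)+o(N^2).\tag{21}$$

The exponent is therefore $-\xi k(N-k)+o(N^2)$. The second fact completes the proof of (b).

(c) Fix $\theta\in(\varepsilon,\theta_R)$ and condition on $C\in\mathcal C(N,k,\theta,1/N)$. This changes the expected distortion by $o(1)$, and leaves $H(C)\ge k(N-k)-1$. A noisy pattern satisfies

$$H(y\mid C)=k+Nh(\varepsilon)-\mathbb E\phi_\varepsilon(C)\ge k+Nh(\varepsilon)-1.$$

So each one gives at most $N(1-h(\varepsilon))-k+1$ bits about $C$. By (21),

$$F_0(P)\ge\xi k(N-k)-o(N^2).$$

This is the entropy bound of [4].

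On the other hand, Lemma 4 with $s=N^{-1/2}$ and $m=\lceil k-\kappa P+N^{2/3}\rceil$ gives $F_m(P)=o(1)$. By convexity in $m$, a fresh clean pattern $x$ satisfies

$$H(x\mid Y)-k=F_0(P)-F_1(P)\ge\frac{F_0(P)-F_m(P)}m\ge\frac{\xi k(N-k)-o(N^2)}m.$$

The limit of $m/k$ tends to $\xi$ as $\theta\uparrow\theta_R$. For any $\tau>0$, we can therefore choose $\theta$ so that $H(x\mid Y)\ge(1-\tau)N$ for large $N$.

It suffices to consider deterministic procedures. Describe $x$ by its nearest word in $C^*$ and by the difference from that word. Concavity of $h$ gives

$$H(x\mid Y)\le k+N\,h\big(\mathbb E\,\bar d(C,C^*)\big).$$

Since $\tau$ was arbitrary, (c) follows. ∎

EXAMPLE 2. For $R=1/2$ and $\varepsilon=0.09$, the threshold is $P^*\approx7.87k$.

### 4.2. Optimality of the Sample Size

**COROLLARY 2.** *Fix $0<\varepsilon<\theta<1/2$ and $0<\delta<1/2$. Let $N\to\infty$ with $k/\ln^2N\to\infty$ and $\limsup k/N<1-h(\theta)$. The least number of noisy patterns from which one procedure identifies every code of $\mathcal C(N,k,\theta,\delta)$, with probability at least $1-\delta$, is*

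$$(1+o(1))\,\frac{k}{1-h(\varepsilon)/h(\theta)}.$$

PROOF. The upper bound is Theorem 1.

For the lower bound, choose $R$ with $\limsup k/N<R<1-h(\theta)$. Put $n=\lceil k/R\rceil$, which is at most $N$ for large $N$. Take a uniformly random code of length $n$ and dimension $k$, and append $N-n$ zero coordinates. With probability $1-o(1)$, its MLD error on BSC($\theta$) is $e^{-\Omega(k)}\le(\delta/N)^3$, so it belongs to $\mathcal C$.

The appended coordinates contain only noise, which a procedure can simulate. By Theorem 2(b) at length $n$, at least $(1-o(1))\,k(1-R)/(1-R-h(\varepsilon))$ patterns are needed. Now let $R\uparrow1-h(\theta)$. ∎

## 5. CONCLUSIONS

For linear codes that are reliably decodable at a noise level $\theta>\varepsilon$, noise multiplies the sample size of exact identification by at most $h(\theta)/(h(\theta)-h(\varepsilon))$, apart from the lower-order terms in (19). In the range of Corollary 2, this factor is exact in the worst case. For random codes of fixed positive rate below capacity, the optimal linear codebook reaches the threshold (1), and below it the data do not reduce the asymptotic distortion.

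Three questions remain. We have not determined the best constant for the smaller family defined by minimum distance alone. We do not know whether the term $\ell^2$ in (19) can be lowered to $\ell$. Finally, our procedures are exhaustive. An efficient one appears difficult to obtain, since appending one unknown parity bit to a known code already gives the problem of learning parity with noise.

## APPENDIX

The following fact, used in Corollary 1, is known. It follows from the Johnson bound and the threshold theorem of Tillich and Zémor [15]. We give a direct proof.

**LEMMA 5.** *Fix $0<\theta<1/2$ and $\Delta>2\theta(1-\theta)$. There is $c>0$ such that, for large $N$, every linear code of minimum distance at least $\Delta N$ has MLD error at most $e^{-cN}$ on BSC($\theta$).*

PROOF. Choose $\theta<p<r<1/2$ with $2r(1-r)<\Delta$. Suppose that a coset contains $M\ge1$ vectors of weight at most $rN$. Summing their pairwise distances coordinate by coordinate gives $\binom M2\Delta\le M^2r(1-r)$. Hence $M\le M_0:=\Delta/(\Delta-2r(1-r))$.

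Let $z\sim B_\theta$. Obtain $z'\sim B_p$ by changing each zero of $z$ to one, independently, with probability $\alpha=(p-\theta)/(1-\theta)$.

MLD can fail only if $z$ covers at least half the support of some nonzero codeword $w$. Given such a $z$, Hoeffding's inequality shows that, for large $N$, with probability at least $1/2$ the vector $z'$ covers a fraction at least $1/2+\alpha/4$ of that support. In that case $|z'+w|\le|z'|-\alpha\Delta N/2$, so $z'$ is heavier than its coset leader by at least $\alpha\Delta N/2$.

Each coset has at most $M_0$ such vectors of weight at most $rN$. Under $B_p$, each has probability at most $(p/(1-p))^{\alpha\Delta N/2}$ times that of the leader, and the probabilities of the leaders sum to at most 1. The MLD error is therefore at most

$$2M_0\Big(\frac p{1-p}\Big)^{\alpha\Delta N/2}+2\Pr(|z'|>rN).$$

Both terms are exponentially small in $N$. ∎
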